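# The Limits of Pruning for Robust Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming solves nonconvex isotonic regression with $n$ points and $k+1$ grid levels using $O(nk)$ function evaluations. Lim (2018) prunes this work using interval lower bounds and linear underestimators, and reports large savings for Tukey's biweight. We determine how much such information can save in the worst case. We consider algorithms that see the losses only through their convex envelopes on intervals and are always correct on continuous quasiconvex inputs. For the biweight with any fixed tuning constant $c\le 1/3$, every such algorithm needs $\Omega(\min\{nk,\,n^{9/5}k^{3/5}\})$ queries on some data set. In particular, when $k\le n^2$, none improves on the worst case of dynamic programming by more than a constant factor. As a bound on the number of queries, this is tight up to a factor $n^{\delta}\log k$ for every $\delta>0$.

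## 1 Introduction

We consider isotonic regression over the grid $\mathcal G_k=\{0,1/k,\dots,1\}$, where $k$ is a power of two:

$$\min_{x\in\mathcal G_k^n}\ \sum_{i\in[n]}f_i(x_i)\quad\text{subject to } x_1\le\dots\le x_n. \tag{1}$$

A *biweight instance* has $f_i(z)=\rho((z-y_i)/c)$, where the data $y_i$ are real numbers, $c$ is a fixed tuning constant, and

$$\rho(u)=\tfrac16-\tfrac16\,(1-u^2)_+^3 .$$

Problem (1) can be solved in $O(nk)$ time in general and in $O(n\log k)$ time for convex functions. The pruning algorithm of Lim (2018) is designed to attain both bounds. It refines the grid repeatedly and discards intervals using function values, interval minima and linear underestimators. In Lim's experiments on the biweight with $c=0.3$, it processes far fewer points than the dynamic program. Could a sharper analysis, or better rules based on the same information, bring the biweight close to the convex bound?

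Our main result is that they cannot. We let an algorithm query the convex envelope of any $f_i$ on any interval, which determines all three kinds of information in their strongest form. We require it to be correct on all continuous quasiconvex inputs, but count its queries only on biweight instances. Let $Q(n,k)$ be the best achievable worst-case count. For fixed $c\le1/3$ and $\delta>0$, for $n\ge22$ and for large $k$, we prove

$$\Omega\big(\min\{nk,\ n^{9/5}k^{3/5}\}\big)\ \le\ Q(n,k)\ \le\ O\big(\min\{nk,\ n^{9/5+\delta}k^{3/5}\log k\}\big). \tag{2}$$

Thus dynamic programming is optimal in this model up to $k=n^2$, and beyond that point the exponent of $k$ is $3/5$. No complexity hypothesis is used. The lower bound does not cover methods that compute directly with the formula for $\rho$, and the upper bound does not control running time.

Both bounds come from the inflection points of $\rho$, at which its second and fourth derivatives vanish together. For the lower bound, we use them to build $\Omega(n)$ tied global minima, each very flat and each involving $\Omega(n)$ variables. For the upper bound, we show that no data set can be much more degenerate.

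Section 2 sets up the query model. Sections 3 and 4 prove the two sides of (2), and Appendix A proves a counting lemma used in Section 4.

**Existing methods for isotonic regression.** The convex bound is due to Ahuja and Orlin (2001). Bach (2018) treats nonconvex losses through submodular optimization. Kolmogorov et al. (2016) give an $O(n^2)$ algorithm for the closely related total variation problem with explicit piecewise linear losses of constant size. The closest work is Lim (2018), whose guarantee for the biweight is $O(nk)$. We know of no earlier analysis of the worst-case query complexity of pruning for this loss.

**Related problems and techniques.** Altering a function where it has not been queried is the classical resisting-oracle argument (Nemirovski and Yudin, 1983). The accumulation of branch-and-bound cells near flat minima is known as the cluster problem (Du and Kearfott, 1994). Bachoc et al. (2021) give instance-dependent bounds for certified Lipschitz optimization. Our task is to find the worst degeneracy that one fixed loss and the order constraints can produce. The appendix borrows kinetic tournaments (Basch et al., 1999) and standard Davenport–Schinzel arguments (Sharir and Agarwal, 1995).

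## 2 The Query Model

We rescale so that $f_i(z)=\rho(z-y_i)$ on $[0,D]$, where $D=1/c\ge3$. The grid spacing is then $h=D/k$. Constants may depend on $D$, and OPT denotes the optimal value of (1). For $|u|<1$,

$$\rho''(u)=(1-u^2)(1-5u^2),\qquad \rho^{(4)}(u)=12(5u^2-1),\qquad \rho^{(6)}(u)=120. \tag{3}$$

We write $u_0=1/\sqrt5$ for the positive inflection point.

**Definition 2.1.** *A query $(i,[a,b])$ returns the largest convex function lying below $f_i$ on $[a,b]$. An algorithm, possibly randomized, is* sound *if it accesses the functions only through queries and returns an optimal solution of (1) with probability one whenever all $f_i$ are continuous and quasiconvex. We define $Q(n,k)$ as the infimum, over sound algorithms, of the worst-case expected number of queries on biweight instances.*

A query reveals $f_i(a)$, $f_i(b)$, the minimum on $[a,b]$, and every linear underestimator on $[a,b]$. It does not reveal how far a concave piece inside $[a,b]$ rises above its chord.

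**Lemma 2.2.** *Consider a continuous quasiconvex instance, a set $I\subseteq[n]$, a set $Z$ of interior grid levels, and numbers $\gamma>0$ and $\Delta\ge0$. Suppose that for every $z\in Z$:*

1. *each $f_i$ with $i\in I$ is concave and monotone on $[z-h,z+h]$, and $f_i(z)-\frac12\big(f_i(z-h)+f_i(z+h)\big)\ge\gamma$;*
2. *some feasible vector with $x_i=z$ for all $i\in I$ costs at most $\mathrm{OPT}+\Delta$.*

*If $\Delta<\gamma|I|/2$, every sound algorithm makes at least $|I|(|Z|-2)/8$ queries on this instance. If $\Delta<\gamma$, the same bound holds in expectation for algorithms that are only correct with probability $2/3$ on each continuous quasiconvex input.*

*Proof.* To *lower* a pair $(i,z)\in I\times Z$, replace $f_i$ on $[z-h,z+h]$ by its chord. This preserves continuity and quasiconvexity. It reduces $f_i(z)$ by at least $\gamma$ and changes no other grid value.

A convex function below $f_i$ on $[z-h,z+h]$ is also below the chord. Lowering therefore affects only queries to $f_i$ with an endpoint in $(z-h,z+h)$. Call $(i,z)$ *covered* if the run on the original instance makes such a query or outputs $x_i=z$. A run with $q$ queries covers at most $4q+|I|$ pairs.

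Suppose that at least $|I|/2$ pairs at some level $z$ are uncovered, and lower all of them. The algorithm receives the same answers, and its output still costs OPT. The vector in condition 2 now costs less than OPT, contradicting soundness. Hence $4q+|I|\ge|I||Z|/2$.

If $\Delta<\gamma$, lowering the single pair $(i,z)$ forces $x_i=z$ in every optimal solution. Running both instances with the same random bits shows that $(i,z)$ is covered with probability at least $2/3$. Summing over the pairs gives the second claim. $\square$

The proof also applies to an oracle that supplies weaker linear underestimators, since these remain valid after lowering. The next lemma lets us treat a decreasing stretch of data as one variable.

**Lemma 2.3.** *If $y_a\ge\dots\ge y_b$ and $x_a\le\dots\le x_b$, then some $z\in[x_a,x_b]$ satisfies $|z-y_i|\le|x_i-y_i|$ for all $a\le i\le b$.*

*Proof.* The residuals $x_i-y_i$ are nondecreasing. If none is positive, take $z=x_b$. If all are positive, take $z=x_a$. Otherwise let $p$ be the last index with $x_p\le y_p$, and take $z=\max\{x_p,y_{p+1}\}$. In each case $z$ lies between $x_i$ and $y_i$ for every $i$. $\square$

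**Example: data on a decreasing line.** Let the $y_i$ decrease from $D$ to $0$ in equal steps $\eta=D/(n-1)$. By Lemma 2.3, some constant vector is optimal over the reals. Define the *gain* of a residual by $\phi(u)=\frac16-\rho(u)$. The total gain at level $z$ is at most $\sum_{j\in\mathbb Z}\phi(z-j\eta)$, with equality on $[1,D-1]$.

The function $\phi$ is $C^2$, has compact support, and has a third derivative of bounded variation. Its Fourier transform therefore decays like the inverse fourth power of the frequency. By Poisson summation, the sum above is constant in $z$ up to $O(n^{-3})$.

Apply Lemma 2.2 to the grid levels in $[1.5,1.6]$ and the indices with $y_i\in[0.8,0.9]$. Here $\gamma=\Omega(k^{-2})$ and $\Delta=O(n^{-3})$. So for large $n$ and $k$, this data set already requires $\Omega(nk)$ queries whenever $k$ is at most a small constant times $n^2$.

## 3 A Lower Bound for Tukey's Biweight

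Finer grids require flatter instances. Let $m=\lfloor n/22\rfloor\ge1$, and let $\sigma>0$ be a scale to be chosen later. Throughout, $\sigma$ is at most a sufficiently small constant that does not depend on $m$ or $k$. Until Section 3.4, the variables range over the reals.

### 3.1 Four points with an adjustable quadratic term

For $0<v<1/2$, put $\theta=5v^2-1$. By (3), for $|\xi|\le1/2$ we have

$$\rho(\xi+v)+\rho(\xi-v)=2\rho(v)+\frac{\theta^2-4\theta}{5}\,\xi^2+\theta\,\xi^4+\frac{\xi^6}{3}. \tag{4}$$

Given $\beta$ in a fixed bounded set, define

$$\theta_\pm=\tfrac12\Big(\sigma^2\pm\sqrt{8\sigma^2+(10\beta-1)\sigma^4}\Big),\qquad v_\pm=\sqrt{\frac{1+\theta_\pm}{5}}=u_0\pm\frac{\sigma}{\sqrt{10}}+O(\sigma^2).$$

The *quadruple* with center $\mu$ and parameter $\beta$ consists of the four data points $\mu\pm v_+$ and $\mu\pm v_-$. We have $\theta_++\theta_-=\sigma^2$ and $\theta_+^2+\theta_-^2=4\sigma^2+5\beta\sigma^4$. Hence its cost at the common level $\mu+\sigma\zeta$, for $|\sigma\zeta|\le1/2$, is exactly

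$$\text{const}+\sigma^6\big(H(\zeta)+\beta\zeta^2\big),\qquad H(\zeta)=\tfrac23\zeta^6+\zeta^4. \tag{5}$$

This cost is nondecreasing in the distance from $\mu$ once that distance exceeds $1/5$. Up to distance $1/2$ this follows from (5), because $\sigma$ is small. Beyond $1/2$, all four residuals have the same sign.

### 3.2 Moving a flat minimum

Primes on the following polynomials denote derivatives in $\zeta$. For $s\in[0,1]$, let

$$a(s,\zeta)=H(\zeta-1)+H(\zeta+1)+s\big[H(\zeta+1)+H(\zeta+2)\big].$$

The function $H'''(\zeta)=80\zeta^3+24\zeta$ is odd and has positive derivative. Thus $a'''(s,-1)<0\le a'''(s,0)$, and $a'''(s,\cdot)$ has a unique zero $X(s)$, which lies in $(-1,0]$. By the implicit function theorem, $X$ is smooth and strictly decreasing.

Let $p(s,\cdot)$ be $a(s,\cdot)$ minus its quadratic Taylor polynomial at $X(s)$. For $t=0,\dots,m$, set

$$\zeta_t=X(t/m),\qquad P_t=m\,p(t/m,\cdot).$$

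The polynomial $P_t$ and its first three derivatives vanish at $\zeta_t$, and its fourth derivative is positive. It is therefore convex with minimizer $\zeta_t$. Moreover,

$$0<\zeta_{t-1}-\zeta_t=O(1/m),\qquad P_t(\zeta)=O\big(m(\zeta-\zeta_t)^4\big)\ \text{ on }[-1,0]. \tag{6}$$

Put $\Gamma_0=P_0$ and $\Gamma_t=P_t-P_{t-1}$ for $t\ge1$.

**Lemma 3.1.** *For $t\ge1$, the polynomial $\Gamma_t$ is nondecreasing on $[-1,\infty)$.*

*Proof.* On this interval $\Gamma_t'''=H'''(\zeta+1)+H'''(\zeta+2)>0$, so $\Gamma_t'$ is convex. Also,

$$\Gamma_t''(\zeta_t)=-P_{t-1}''(\zeta_t)\le0\le P_t''(\zeta_{t-1})=\Gamma_t''(\zeta_{t-1}).$$

Hence $\Gamma_t'$ attains its minimum in $[\zeta_t,\zeta_{t-1}]$. There $P_t'\ge0\ge P_{t-1}'$, so $\Gamma_t'\ge0$. $\square$

We now realize these polynomials with data. For $t\ge1$, $\Gamma_t$ equals $H(\zeta+1)+H(\zeta+2)$ plus a quadratic. Because $p$ is smooth in $s$, the coefficients of this quadratic are bounded by an absolute constant. Likewise, $\Gamma_0/m$ equals $H(\zeta-1)+H(\zeta+1)$ plus a fixed quadratic.

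Up to an additive constant, every quadratic is a linear combination of two squares with prescribed distinct centers. Put $L=0.05$, and form groups as follows:

- $A_0$ has $m$ quadruples centered at $L+\sigma$ and $m$ centered at $L-\sigma$;
- $A_t$, for $t\ge1$, has one quadruple centered at $L-\sigma$ and one centered at $L-2\sigma$.

By (5), we can choose their parameters, bounded by an absolute constant, so that the cost $F_t$ of $A_t$ at a common level satisfies

$$F_t(L+\sigma\zeta)=\text{const}+\sigma^6\,\Gamma_t(\zeta)\qquad(|\sigma\zeta|\le1/4). \tag{7}$$

List the data within each group in decreasing order, and write $z_t=L+\sigma\zeta_t$.

**Lemma 3.2.** *The constant vector at level $z_t$ is optimal for the data sequence $A_0,\dots,A_t$.*

*Proof.* We claim that every prefix sum of $F_0',\dots,F_t'$ is nonpositive to the left of $z_t$, and every suffix sum is nonnegative to its right. At distance more than $1/4$ from $L$, each quadruple separately has the required sign.

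Within distance $1/4$, use (7). The prefix sums are positive multiples of $P_s'$ for $s\le t$. These are nonpositive to the left of $\zeta_t$, since $\zeta_t\le\zeta_s$. To the right of $\zeta_t$, the full sum is a positive multiple of $P_t'\ge0$, and Lemma 3.1 handles the other suffixes. This proves the claim.

By Lemma 2.3, we may assume that each group $A_s$ has a single level $w_s$, with $w_0\le\dots\le w_t$. Then

$$\sum_s\big(F_s(w_s)-F_s(z_t)\big)=\int_{z_t}^{\infty}\sum_{s:\,w_s>z}F_s'(z)\,dz-\int_{-\infty}^{z_t}\sum_{s:\,w_s<z}F_s'(z)\,dz\ \ge0.\qquad\square$$

### 3.3 Making all prefixes tie

Let $V_t$ be the optimal total gain of $A_0,\dots,A_t$. By Lemma 3.2, $V_t-V_{t-1}$ lies between the gains of $A_t$ at $z_{t-1}$ and at $z_t$. It therefore equals $8\phi(u_0)+O(\sigma)$. Since

$$6\phi(0.4)<0.6<8\phi(u_0)<0.7<6\phi(0.3),$$

there is $e_t\in(0.3,0.4)$ with $6\phi(e_t)=V_t-V_{t-1}$.

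Fix a grid level $R\in[2.95,3]$, which exists for large $k$. Let the group $B_t$ consist of three copies of $R+e_t$ followed by three copies of $R-e_t$.

The best common level for $B_t$ is $R$. Indeed, $\theta<0$ in (4) when $v=e_t$, so the quadratic and quartic terms sum to at least $|\theta|\xi^2(4/5-\xi^2)\ge0$ for $|\xi|\le1/2$. For larger $|\xi|$ the cost is nondecreasing in $|\xi|$. The best gain of $B_t$ is thus $V_t-V_{t-1}$.

Our data sequence is

$$A_0,\ B_1,\ A_1,\ B_2,\ A_2,\ \dots,\ B_m,\ A_m.$$

It has $22m$ points. For $z\le R$, let $x^{t,z}$ place everything through $A_t$ at $z$ and everything later at $R$.

**Proposition 3.3.** *Each vector $x^{t,z_t}$, for $t=0,\dots,m$, is globally optimal.*

*Proof.* All data in the $A$ groups are at most $0.5$, and all data in the $B$ groups exceed $2.5$. So an $A$ group gains nothing at levels at least $1.5$, and a $B$ group gains nothing below $1.5$. The gain of $x^{t,z_t}$ is therefore

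$$V_t+\sum_{s>t}(V_s-V_{s-1})=V_m.$$

Take any nondecreasing vector, and use Lemma 2.3 to make it constant on each group. Let $A_t$ be the last $A$ group placed below $1.5$. The $A$ groups gain at most $V_t$ in total. The groups $B_1,\dots,B_t$ gain nothing, and each later $B_s$ gains at most $V_s-V_{s-1}$. The total is at most $V_m$. If no $A$ group lies below $1.5$, the total is at most $V_m-V_0$. $\square$

To reach exactly $n$ points, append copies of $R$ and fit them at $R$ at no cost. If $c\le1/4$, carrying out the construction with $L$ and $R$ increased by about $1/2$ keeps all the data inside $[0,D]$.

### 3.4 Assembling the lower bound

**Theorem 3.4.** *Fix $c\le1/3$. For $n\ge22$ and all sufficiently large $k$,*

$$Q(n,k)=\Omega\big(\min\{nk,\ n^{9/5}k^{3/5}\}\big).$$

*If the algorithm may err with probability $1/3$, it still needs $\Omega(\min\{nk,\,n^{8/5}k^{3/5}\})$ expected queries on some biweight instance.*

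*Proof.* Take $\sigma=\sigma_0\min\{1,(m^4h^2)^{1/5}\}$ for a small constant $\sigma_0$. Then $\sigma/h\to\infty$ as $k\to\infty$, uniformly in $m$. Let $Z$ be the set of grid levels in $[z_m,z_0]$. This interval has length $\sigma(X(0)-X(1))$, so $|Z|=\Theta(\sigma k)$.

By (6), every $z\in Z$ is within $O(\sigma/m)$ of some $z_t$. By (6), (7) and Proposition 3.3, the grid vector $x^{t,z}$ exceeds the real optimum, and hence also OPT, by at most

$$\Delta=O(\sigma^6/m^3).$$

Let $I$ contain the lowest data point of each quadruple of $A_0$ centered at $L-\sigma$. Then $|I|=m$. At every level within $h$ of $Z$, the residuals of these points lie in $[u_0+\sigma/8,\,1/2]$. By (3), $-\rho''=\Omega(\sigma)$ there. Condition 1 of Lemma 2.2 thus holds with $\gamma=\Omega(\sigma h^2)$.

We obtain $\Delta/(\gamma m)=O\big(\sigma^5/(m^4h^2)\big)=O(\sigma_0^5)$, which is below $1/2$ for small $\sigma_0$. Lemma 2.2 gives $\Omega(m\sigma k)$ queries, which is the first bound.

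For the second, take $\sigma=\sigma_0\min\{1,(m^3h^2)^{1/5}\}$. The same estimates then give $\Delta<\gamma$. $\square$

## 4 A Nearly Matching Upper Bound

### 4.1 Growth away from few intervals

Fix any biweight instance. Call $y_i\pm1$ the *knots* of variable $i$, and define

$$\omega_i(z)=\begin{cases}\big((z-y_i)^2-\frac15\big)^2&\text{if }|z-y_i|<1,\\[2pt]0&\text{otherwise.}\end{cases}$$

Away from the knots, (3) gives

$$5\omega_i=f_i''+\tfrac1{15}f_i^{(4)},\qquad |f_i''|\le5\sqrt{\omega_i},\qquad|\omega_i'|\le4\sqrt{\omega_i}. \tag{8}$$

The identity shows that the second and fourth derivatives of a sum of losses can both be small only if every term has small curvature. The next proposition extends this to all feasible vectors.

A *scale* is a number $\ell\in\{h,2h,4h,\dots,D\}$. Its *windows* are the intervals $[j\ell,(j+1)\ell)$ that partition $[0,D]$, with the last one closed. Constants may now also depend on $\delta$.

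**Proposition 4.1.** *For every $\delta>0$ and every scale $\ell$, there is a union $M_\ell$ of $O(n^{1+\delta})$ windows such that every feasible grid vector satisfies*

$$\sum_i f_i(x_i)\ \ge\ \mathrm{OPT}+\ell^4\sum_{i:\,x_i\notin M_\ell}\omega_i(x_i).$$

We will subtract as much of this penalty as possible without lowering the optimum. Wherever we cannot subtract all of it, an optimal solution is in the way. The following lemma limits how often that happens.

**Lemma 4.2.** *Fix a scale and $\delta>0$. Let $g_1,\dots,g_n$ be $C^1$ functions on $[0,D]$, each with at most two designated knots. Assume the following, with a uniform constant:*

> (Z) *If $K$ is a nonempty set of consecutive indices and the interval $J$ contains no knot of a member of $K$, then the zeros of $\sum_{i\in K}g_i'$ in $J$ lie in $O(1)$ windows.*

*Then some $O(n^{1+\delta})$ windows contain all coordinates of all optimal solutions of (1) for the functions $g_i$.*

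The proof is in Appendix A.

*Proof of Proposition 4.1.* Fix $0<\epsilon\le\ell^5/n$, and let $\mathrm{OPT}_\epsilon$ be the grid optimum for the functions $f_i(z)+\epsilon z$. Let $b(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $b(t)=0$ elsewhere. Its integer translates form a $C^1$ partition of unity. For coefficients $\lambda_j\in[0,1]$, $0\le j\le D/\ell$, put

$$\lambda(z)=\sum_j\lambda_j\,b(z/\ell-j),\qquad g_i(z)=f_i(z)+\epsilon z-\ell^4\lambda(z)\,\omega_i(z).$$

We force $\lambda_j=0$ when $j\ell$ is within $2\ell$ of a knot. This affects $O(n)$ coefficients and makes every $g_i$ a $C^1$ function.

We first check (Z). Let $K'\subseteq K$ be the indices with $|z-y_i|<1$ on $J$. If $K'$ is empty, then $\sum_{i\in K}g_i'=|K|\epsilon$ has no zeros in $J$. Otherwise $S=\sum_{i\in K'}f_i$ agrees on $J$ with a polynomial of degree six, and $S^{(6)}=120|K'|$.

At a zero $z\in J$ of $\sum_{i\in K}g_i'$, use $|\lambda'|=O(1/\ell)$, (8), and $2\ell\sqrt{\omega_i}\le\omega_i+\ell^2$ to obtain

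$$|S'|=O\Big(\ell^3\sum_{i\in K'}\omega_i+\ell^5|K'|\Big)=O\big(\ell\,|S''|+\ell^3|S^{(4)}|+\ell^5|S^{(6)}|\big).$$

Let $r$ be the distance from $z$ to the nearest complex root of the quintic $S'$. If $r>0$, differentiating its factorization gives $|S^{(j+1)}(z)|\le120\,r^{-j}|S'(z)|$. The display therefore forces $r=O(\ell)$. There are at most five roots, so (Z) holds.

Now maximize $\sum_j\lambda_j$ subject to $\sum_i g_i(x_i)\ge\mathrm{OPT}_\epsilon$ for all feasible grid vectors $x$. The admissible set is compact and contains zero, so a maximizer exists.

Suppose an unforced coefficient has $\lambda_j<1$. Then some $x$ attaining equality has a coordinate within $\ell$ of $j\ell$, since otherwise $\lambda_j$ could be increased. This $x$ is optimal for the $g_i$. By Lemma 4.2, only $O(n^{1+\delta})$ coefficients are less than one.

Let $M_\ell$ be the union of the windows adjacent to the corresponding points $j\ell$. Outside $M_\ell$ we have $\lambda=1$, which gives the required inequality for the functions $f_i(z)+\epsilon z$. There are finitely many choices of $M_\ell$, so we may let $\epsilon\to0$ along a sequence on which it is constant. $\square$

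### 4.2 Certifying an optimal solution

Let $\Lambda=1+\log_2k$ be the number of scales, and define

$$r_i(z)=\frac{\omega_i(z)}{\Lambda}\sum_{\ell:\,z\notin M_\ell}\ell^4.$$

Averaging Proposition 4.1 over the scales gives

$$\sum_i\big(f_i(x_i)-r_i(x_i)\big)\ge\mathrm{OPT}\quad\text{for every feasible grid vector }x. \tag{9}$$

It is therefore enough to verify each $f_i$ from below to within $r_i$.

One query on $[0,D]$ identifies a translate of $\rho$. Either the envelope attains zero at $y_i$, or its endpoint values determine $y_i$, or the function is constant on $[0,D]$. Algorithm 1 uses this to guess the input, and then checks the guess.

---
**Algorithm 1** Certifying a biweight instance

1. Query each function on $[0,D]$, and find a biweight instance $\{f_i\}$ consistent with the answers. If there is none, go to step 5.
2. Without further queries, compute an optimal grid solution $x^*$ and the functions $r_i$ for that instance.
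3. For each $i$, start from $[0,D]$. Recursively halve any interval on which the convex envelope of $f_i$ is below $f_i-r_i$ at some grid point.
4. Query all final intervals and the points $x_i^*$. If every answer agrees with $\{f_i\}$, return $x^*$.
5. Query all grid values and solve (1) by dynamic programming.
---

**Theorem 4.3.** *Fix $c\le1/3$ and $\delta>0$. Algorithm 1 is sound, and for $k\ge2$ it makes $O(n^{9/5+\delta}k^{3/5}\log k)$ queries on every biweight instance.*

*Proof.* Envelopes are exact at endpoints, so intervals of width $h$ are never halved. If step 4 succeeds, the actual functions are at least $f_i-r_i$ on the grid, and the actual cost of $x^*$ is the optimum of the guessed instance. By (9), $x^*$ is optimal for the actual input. This proves soundness.

On a biweight instance step 4 succeeds, so it remains to count the halvings. Let $N=O(n^{1+\delta})$ bound the number of windows in each $M_\ell$. Fix $i$ and a width $w$.

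Only $O(1)$ dyadic intervals of width $w$ come within distance $w$ of the points $y_i\pm1$ and $y_i\pm u_0$. Intervals on which $f_i$ is constant are never halved. Every remaining interval $J$ lies between the knots. Its distance from $\{y_i\pm u_0\}$ is in $[d,2d)$ for some $d\in\{w,2w,4w,\dots\}$ with $d\le1$. There are $O(d/w)$ such intervals for each $d$, and $\omega_i=\Theta(d^2)$ on them.

If $|f_i''|\le\kappa$ on $J=[a,b]$, then $f_i(z)-\frac\kappa2(z-a)(b-z)$ is convex and lies below $f_i$. By (8), the envelope on $J$ is therefore within $O(dw^2)$ of $f_i$.

Put $\ell_0=(C\Lambda w^2/d)^{1/4}$ for a large constant $C$, so that $\ell_0\ge w$. If $\ell_0\le D$, choose a scale $\ell\in[\ell_0,2\ell_0]$. When $J$ misses $M_\ell$, the function $r_i$ exceeds the envelope error, and $J$ is not halved. Thus only $O(N\ell_0/w)$ of these intervals are halved. This bound is trivial if $\ell_0>D$.

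Apart from the $O(1)$ exceptions, the number of halvings at width $w$ is consequently

$$O\Big(\frac1w\sum_d\min\big\{d,\ N\Lambda^{1/4}w^{1/2}d^{-1/4}\big\}\Big)=O\big(N^{4/5}\Lambda^{1/5}w^{-3/5}\big).$$

Here the sum is geometric on each side of the point where its two arguments agree. Summing over the dyadic widths $w\ge h$ and over $i$ proves the theorem. $\square$

Theorems 3.4 and 4.3, together with the $O(nk)$ dynamic program, give (2).

## 5 Conclusions and Future Work

For Tukey's biweight with $c\le1/3$, sound pruning by interval minima and linear underestimators cannot improve the worst-case order of dynamic programming until $k$ exceeds $n^2$. After that, its optimal query complexity is $n^{9/5}k^{3/5}$, up to a factor $n^\delta\log k$. A guarantee close to the convex bound must therefore restrict the data or use information about the loss beyond its convex envelopes.

Two questions remain open. First, Algorithm 1 relies on extensive computation between queries, and we do not know whether local pruning rules can achieve its bound in running time. Second, if errors are allowed, our bounds place the exponent of $n$ on fine grids only between $8/5$ and $9/5$.

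## References

- R. K. Ahuja and J. B. Orlin. A fast scaling algorithm for minimizing separable convex functions subject to chain constraints. *Operations Research*, 2001.
- F. Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. *NeurIPS*, 2018.
- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- J. Basch, L. J. Guibas and J. Hershberger. Data structures for mobile data. *Journal of Algorithms*, 1999.
- K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 1994.
- V. Kolmogorov, T. Pock and M. Rolinek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 2016.
- C. H. Lim. An efficient pruning algorithm for robust isotonic regression. *NeurIPS*, 2018.
- A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
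- M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
- E. Szemerédi. On a problem of Davenport and Schinzel. *Acta Arithmetica*, 1974.

## A Proof of the Counting Lemma

### A.1 Ties among prefix sums

Assume the hypotheses of Lemma 4.2. Put $G_t=\sum_{i\le t}g_i$ for $0\le t\le n$, and call $t$ a *cut*. A *tie* of a set of consecutive cuts is a point $z$ at which at least two of them attain the maximum of $G_t'(z)$ over the set. On an interval without ties, the maximizing cut is constant by continuity. A *tie window* is a window containing a tie.

We use the following consequence of Szemerédi (1974). For fixed $s$, a sequence over $p\ge2$ symbols with no equal neighbors and no alternating subsequence $abab\cdots$ of length $s$ has length $O(p\log p)$.

**Lemma A.1.** *For every $\delta>0$, a set of $q$ consecutive cuts has $O(q^{1+\delta})$ tie windows.*

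*Proof.* Let $E(q)$ be the largest number of tie windows for at most $q$ consecutive cuts, so $E(1)=0$. Split the cuts into at most $p$ consecutive parts, each of size at most $\lceil q/p\rceil$.

For each part, delete from $[0,D]$ its own tie windows. Also delete the at most $2q$ windows containing knots of variables between the first and last of the $q$ cuts. On each remaining component, the part has a fixed maximizing cut $t$. Call the restriction of $G_t'$ to that component an *arc*. The total number of arcs and the total number of deleted windows are both at most

$$A=p\,\big(E(\lceil q/p\rceil)+2q+1\big).$$

At most $p$ arcs are defined at any point. Dividing $[0,D]$ at every $p$th arc endpoint therefore gives $O(A/p)$ slabs, each a union of windows and each meeting $O(p)$ arcs.

In one slab, list from left to right the tie windows of the whole set that were not deleted for any part. Choose a tie in each. At least two arcs attain the maximum there, so we can label it with one that differs from the preceding label.

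Suppose two labels alternate $s$ times. Both arcs are defined from the second occurrence to the second-to-last. In that range they belong to different cuts, and their difference has a zero in the closed interval between any two successive occurrences. The occurrences are in distinct windows, so (Z) gives $s=O(1)$, independently of $p$.

Each slab thus contributes $O(p\log p)$ windows, and

$$E(q)\le Cp\log p\,\big(E(\lceil q/p\rceil)+q\big)$$

with $C$ independent of $p$. Choosing a constant $p$ with $C\log p<p^{\delta}$ solves the recurrence as claimed. $\square$

### A.2 Main proof

*Proof of Lemma 4.2.* List all optimal grid solutions, and sort each coordinate separately across the list. The resulting vectors $x^1\le x^2\le\cdots$ are feasible, because taking order statistics preserves inequalities. Their total cost is unchanged, so each is optimal. It suffices to count the windows used by this chain.

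Build a balanced binary tree on the variables. A node $u=\{a+1,\dots,b\}$ has cuts $a,\dots,b$. Its *zones* are its tie windows and the components of their complement, which we call *gaps*.

Call a window *special* if it is a tie window of some node, or if it comes within $h$ of a knot or of $\{0,D\}$. By Lemma A.1, there are $O(n^{1+\delta})$ special windows. We need only count levels outside them.

Let $K$ be a maximal run of equal coordinates in some $x^j$, at such a level $z$. Moving this run by $\pm h$ preserves feasibility, so $\sum_{i\in K}g_i'$ has a zero within $h$ of $z$. By (Z), runs of length one account for $O(n)$ windows. Assign each longer run to the smallest node $v$ containing it. The run then contains the two variables next to the cut between the children of $v$.

Fix $v$. Divide the chain into *phases* during which:

- for every node $u$ in the subtree of $v$, the first and last variables of $u$ each stay in one zone of $u$;
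- every variable of $v$ keeps its position relative to its own knots.

Coordinates only increase along the chain, so Lemma A.1 shows that $O(|v|^{1+\delta})$ phases suffice.

Fix a phase. Call a node in this subtree *calm* if it is a leaf, or if its first and last variables lie in the same gap. Let $u=\{a+1,\dots,b\}$ be calm and not a leaf, and let $\tau$ be its maximizing cut on that gap. Summation by parts gives

$$\sum_{i\in u}g_i(x_i)=G_b(x_b)-G_a(x_{a+1})-\sum_{t=a+1}^{b-1}\int_{x_t}^{x_{t+1}}G_t'(z)\,dz.$$

Consider moving the variables of $u$ with index at most $\tau$ to $x_{a+1}$, and the others to $x_b$. This is feasible, and it replaces every integrand by $G_\tau'$. Since $\tau$ is the strict maximizer, optimality implies that $x_t<x_{t+1}$ can hold inside $u$ only for $t=\tau$.

The maximal calm nodes partition $v$. Call their boundary cuts and their cuts $\tau$ the *candidates*. These are fixed throughout the phase, and both ends of every run assigned to $v$ are candidates.

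Every node contained in such a run is calm, because the level of the run is in no tie window. A maximal calm node contained in the run is therefore maximal among all nodes contained in it. There are only $O(\log n)$ of these, so the run spans $O(\log n)$ candidates. As it also straddles the middle cut of $v$, there are $O(\log^2n)$ possibilities for $K$ during the phase.

For each possibility, the levels we are counting lie, with their $h$-neighborhoods, in one interval free of knots of $K$. By (Z), they occupy $O(1)$ windows. Summing over phases and nodes gives

$$O\Big(\log^2n\sum_v|v|^{1+\delta}\Big)=O(n^{1+\delta}\log^2n)$$

windows. Running the argument with $\delta/2$ in place of $\delta$ completes the proof. $\square$
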